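\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{procedure}{Procedure Exact DR}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
{\Large An Exact Doubly Robust Test of Unconfoundedness\\[4pt] Using an Instrumental Variable}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent
\textbf{Abstract:} Under one-sided noncompliance, an instrument can be used to test whether a treatment is unconfounded. Existing doubly robust (DR) tests are justified only in large samples. For binary or bounded outcomes, we construct a test that is DR in finite samples. Its size is at most $\alpha$ if either a logit model for the instrument among the untreated or a logistic model for their mean outcome is correct. This holds for every sample size, every number of covariates, every covariate matrix, and all coefficient values. With $n$ untreated units and $d=o(n/\log n)$ covariates, the test detects confounding at the rate $n^{-1/2}$ even if one model is arbitrarily wrong. If both are correct, its local power is that of an oracle who knows both regression functions. Neither result requires sparsity or any condition on the covariate matrix. The range of $d$ is nearly the largest possible: with $d$ of order $n/\log\log n$, there are designs in which no valid test detects confounding of size $n^{-o(1)}$, although both models are correct. The construction rests on a new result that every logit model has an approximately sufficient statistic of $O(d\log n)$ bits.

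\section{Introduction}

Since Hausman (1978), researchers with an instrumental variable (IV) have used it to ask whether an instrument is needed at all. When treatment effects are heterogeneous, a comparison of OLS and IV estimates no longer answers this question. Donald, Hsu, and Lieli (2014) observed that a valid comparison is still available under one-sided noncompliance. The local average treatment effect on the treated (LATT) then equals the average treatment effect on the treated (ATT), and unconfoundedness provides a second way to estimate it. Related tests are due to de Luna and Johansson (2014) and Guo et al.\ (2014). S\l oczy\'{n}ski, Uysal, and Wooldridge (2022) [SUW (2022)] made the comparison doubly robust (DR) by combining propensity score models with outcome models that have a canonical link.

SUW (2022) recommend their methods for their behavior in small samples, but their guarantees are asymptotic and hold the number of covariates fixed. Other DR tests are also approximate. They rely on rates of convergence for two regressions (Shah and Peters, 2020; Li and Liu, 2023; Niu et al., 2024) or on sparsity (Dukes, Avagyan, and Vansteelandt, 2020). Without sparsity, such approximations are fragile. With $d$ covariates and $n$ observations, plug-in estimators generally need $d=o(n^{1/2})$, and the jackknife guarantee of Lin et al.\ (2024) reaches about $n^{2/3}$. Sur and Cand\`{e}s (2019) allow $d$ proportional to $n$ in a correctly specified logit, but they assume Gaussian covariates. If the covariate distribution is unrestricted, no estimator of the average treatment effect is root-$n$ consistent once $d$ is much larger than $n^{1/2}\log n$ (Zeng et al., 2024).

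On the other hand, the available exact tests trust a single model. Cox (1958) and Rosenbaum (1984) condition on the sufficient statistic of a logit, and Cand\`{e}s et al.\ (2018) take one conditional distribution as known. Conditioning has a further difficulty. With continuous covariates, the sufficient statistic typically determines the whole response vector, which leaves nothing to resample. Barber and Janson (2022) condition on a perturbed estimator instead, and they obtain approximate validity under regularity conditions.

This paper shows that one test can be exact, doubly robust, and asymptotically efficient. Here ``exact'' means that the size never exceeds the nominal level. Our test has this property under either of two logit models, with no regularity conditions. For any covariate matrix with $d=o(n/\log n)$ columns, it keeps root-$n$ power when one model is wrong, and it matches an oracle when both are right. We know of no earlier test with these guarantees.

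The main difficulty is power. Taking the larger of two $p$-values is the intersection--union method of Berger (1982), and it gives a wrong model the right to veto every rejection. We prevent this in two steps. First, we show that any logit model has an approximately sufficient statistic of only $O(d\log n)$ bits, uniformly over covariate matrices and coefficients. Hayashi and Tan (2018) study such compression asymptotically for a fixed regular family. Second, we center both the instrument and the outcome at their means given these statistics, as Rosenbaum (1987) does for a treatment indicator. So few bits about one variable say very little about the other. As a result, one correct model is enough to control both reference distributions.

Section \ref{sec:id} reduces the null hypothesis to a restriction on the untreated units and shows that neither of the usual propensity scores can protect a test by itself. Section \ref{sec:test} constructs the test and proves its validity. Section \ref{sec:power} contains the main results, on power. Section \ref{sec:limit} shows that the condition on $d$ cannot be weakened to $d=o(n)$. Section \ref{sec:end} concludes.

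\section{Identification of Confounding}
\label{sec:id}

We observe a random sample of size $N$ on covariates $X$, a binary instrument $Z$, a binary treatment $W=W(Z)$, and an outcome $Y=Y(W)$. The notation $Y(w)$ imposes the exclusion restriction.

\begin{assumption}[Ignorability of Instrument]\label{a1}
$[Y(0),Y(1),W(1)]\perp Z\mid X$. $\square$
\end{assumption}

\begin{assumption}[One-Sided Noncompliance and Overlap]\label{a2}
$W(0)=0$ and $\PP(Z=1|X)<1$ almost surely. $\square$
\end{assumption}

\begin{assumption}[Binary Outcome]\label{a3}
$Y(0),Y(1)\in\{0,1\}$. $\square$
\end{assumption}

\noindent
Any outcome with known bounds can be reduced to Assumption \ref{a3}. Rescale it to $[0,1]$ and replace $Y$ with $1\{U\le Y\}$, where $U$ is an independent uniform variable. This preserves Assumption \ref{a1} and every conditional mean. Our results on size therefore cover the fractional and bounded responses in SUW (2022), with only the mean specified. Some restriction on tails is unavoidable in exact inference on means (Bahadur and Savage, 1956).

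The null hypothesis is unconfoundedness in the form needed for ATT,
\[
H_0:\quad \E[Y(0)|W,X]=\E[Y(0)|X].
\]
Let $\eta(X)=\PP(Z=1|X)$ and $p(X)=\PP(W=1|X)$ be the instrument and treatment propensity scores. For the untreated, define
\begin{gather*}
q(X)=\PP(Z=1|W=0,X),\qquad m(X)=\E(Y|W=0,X),\\
c(X)=\mathrm{Cov}(Z,Y|W=0,X).
\end{gather*}
Since $Z=0$ implies $W=0$, we have $1-\eta=(1-p)(1-q)$. Every treated unit is a complier, so $\tau_{LATT}=\E[Y(1)-Y(0)|W=1]$. An analyst who assumes unconfoundedness estimates $\tau_U=\E[Y-m(X)|W=1]$. The following reduction is essentially known from the papers cited above.

\begin{theorem}[Testable Content]\label{t:id}
Under Assumptions \ref{a1}--\ref{a3}, $H_0$ holds if and only if $c(X)=0$ almost surely. If $\PP(W=1)>0$, then
\begin{equation}\label{eq:contrast}
\tau_{LATT}-\tau_U=\frac{1}{\PP(W=1)}\,\E\left[\frac{(1-W)\,c(X)}{1-\eta(X)}\right].\ \square
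\end{equation}
\end{theorem}

\begin{proof}
Let $\mu_0(X)=\E(Y|Z=0,X)=\E[Y(0)|X]$. Since $p<1$, $H_0$ is equivalent to $m=\mu_0$. The first claim follows from
\[
c=-\mathrm{Cov}(1-Z,Y|W=0,X)=(1-q)(m-\mu_0).
\]
Next, $\PP(W=1)\tau_{LATT}=\E(Y-\mu_0)$ and $\PP(W=1)\tau_U=\E(Y-m)$. The difference is $\E[c/(1-q)]=\E[(1-p)c/(1-\eta)]$.
\end{proof}

\noindent
The test in SUW (2022) is asymptotically valid if the model for $m$ is correct, or if the models for $\eta$ and $p$ are both correct. One might hope that a correct $\eta$ would be enough, as when the instrument is a lottery. It is not, for any test. The argument follows Robins and Ritov (1997) and Shah and Peters (2020).

\begin{theorem}[One Propensity Score Is Not Enough]\label{t:one}
Let $P$ satisfy Assumptions \ref{a1}--\ref{a3}, with $X$ atomless. Suppose a test rejects with probability at most $\alpha$ under every distribution that satisfies these assumptions and $H_0$ and has the same law of $X$ and the same $\eta$ as $P$. Then its power at $P$ is at most $\alpha$. The same is true with $p$ in place of $\eta$. $\square$
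\end{theorem}

\begin{proof}
We first write the law of $(Z,W,Y)$ given $X=x$ as $[1-r(x)]P_x^0+r(x)P_x^1$. Under each component $P_x^u$ with positive weight, all untreated units will have $Y=u$, the chosen propensity score will be unchanged, and $Z=0$ will have positive probability.

For $\eta$, condition on $Y(0)=u$ and use Assumption \ref{a1}. For $p$, take $r=m$. Let $P_x^u$ draw from the law given $(W=1,X=x)$ with probability $p(x)$, and from the law given $(W=0,Y=u,X=x)$ otherwise. Here $Z=0$ remains possible because $\PP(Z=0,Y=u|X)\ge(1-\eta)\PP(W=0,Y=u|X)$.

Split the covariate space into $J$ sets of probability $1/J$ and attach an independent uniform variable $U_j$ to each. Put $u(x)=1\{U_j\le r(x)\}$ on the $j$th set. The distribution with conditional laws $P_x^{u(x)}$ satisfies the assumptions and $H_0$: take $Y(0)=u(X)$, and draw $[W(1),Y(1)]$ from its law of $(W,Y)$ given $(Z=1,X)$, independently of $Z$. After averaging over the $U_j$, a sample from it can be coupled to agree with a sample from $P$ unless two observations fall in the same set. The power at $P$ is thus at most $\alpha+N^2/J$. Let $J\to\infty$.
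\end{proof}

\noindent
We therefore model $q$, which combines the two propensity scores. From now on we condition on $(X_i,W_i)_{i\le N}$ and number the untreated units $1,\dots,n$. We take $n\ge2$; otherwise the test does not reject. The pairs $(Z_i,Y_i)$ are independent, with means $(q_i,m_i)$ and covariances $c_i$. Under $H_0$, the vectors $\bZ=(Z_i)_{i\le n}$ and $\bY=(Y_i)_{i\le n}$ are independent. With $\Lambda$ the logistic function, the two working models are
\begin{equation}\label{eq:models}
q_i=\Lambda(X_i\gamma)\ \text{ for all } i,\qquad\qquad m_i=\Lambda(X_i\beta)\ \text{ for all } i.
\end{equation}
Each model may use its own functions of the covariates, at most $d$ in number. The coefficients are unrestricted. We write $q$ and $m$ for the vectors of means, and $C$ for a universal constant whose value may change between appearances.

\section{Doubly Robust Testing in Finite Samples}
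\label{sec:test}

\subsection{A Short Sufficient Statistic}

Let $\cS$ be a partition of $\{0,1\}^n$ into cells. For a distribution $P$ on $\{0,1\}^n$, let $P^{\cS}$ spread the mass of each cell uniformly over that cell. We call $\cS$ \textit{$\delta$-sufficient} for $P$ if the total variation distance between $P$ and $P^{\cS}$ is at most $\delta$.

The level sets of $z\mapsto\bX'z$, where $\bX$ has rows $X_i$, are $0$-sufficient for every logit distribution. However, there can be $2^n$ of them. Rounding $\bX'z$ to a fixed grid reduces their number, but it gives no guarantee for large $\gamma$. The next result solves both problems.

\begin{theorem}[Compression of a Logit Model]\label{t:comp}
For every real $n\times d$ matrix $\bX$ and every $\delta\in(0,1)$, there is a partition with at most $(Cn^4/\delta)^d$ cells that is $\delta$-sufficient for $\prod_i\mathrm{Bernoulli}[\Lambda(X_i\gamma)]$ for all $\gamma\in\R^d$. $\square$
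\end{theorem}

\begin{proof}
Dropping redundant columns, we may assume that $\bX$ has rank $d\ge1$. (If $\bX=0$, one cell suffices.) Call $B\subset\{1,\dots,n\}$ a basis if the rows in $B$ form an invertible matrix $\bX_B$. Choose $b\in\R^n$ outside finitely many hyperplanes, so that
\[
r_i^B\equiv b_i-X_i\bX_B^{-1}b_B\ne0\quad\text{for every basis $B$ and every } i\notin B.
\]

\textit{Step 1: The partition.} For $z\in\{0,1\}^n$, let $u(z)$ solve the linear program
\[
\min\{b'u:\ \bX'u=\bX'z,\ u\in[0,1]^n\}.
\]
Its dual maximizes $z'\bX\lambda+\sum_i\min(0,b_i-X_i\lambda)$ over $\lambda\in\R^d$. This function is affine on each region cut out by the hyperplanes $X_i\lambda=b_i$. The regions contain no lines because $\bX$ has rank $d$, so the maximum is attained at a vertex $\lambda=\bX_B^{-1}b_B$. Fix one such basis $B=B(z)$. Complementary slackness gives
\[
u_i(z)=1\{r_i^B<0\}\quad\text{for } i\notin B.
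\]
Thus $B$ determines the coordinates outside $B$. Given $B$, the equation $\bX'u=\bX'z$ makes each remaining coordinate an affine function of $z$.

Let $\epsilon=\delta/(2n)$. Label $z$ by $B(z)$ and the $d$ numbers $\lfloor\Lambda^{-1}(u_i(z))/\epsilon\rfloor$, $i\in B(z)$, where $\pm\infty$ is allowed. A cell consists of the points with the same label.

\textit{Step 2: Sufficiency.} The function $\log\Lambda$ is 1-Lipschitz. Hence, for $z$ and $\tilde z$ in one cell and all $i$,
\begin{equation}\label{eq:mult}
u_i(\tilde z)\le e^\epsilon u_i(z),\qquad 1-u_i(\tilde z)\le e^\epsilon[1-u_i(z)].
\end{equation}
Fix $\gamma$, let $q_i=\Lambda(X_i\gamma)$, and let $P$ be the corresponding distribution. The function
\[
\ell(u)=\sum_i\left[u_i\log\frac1{q_i}+(1-u_i)\log\frac1{1-q_i}\right]
\]
depends on $u$ only through $\bX'u$. Therefore $-\log P(z)=\ell(z)=\ell(u(z))$. Both logarithms in the sum are positive, so (\ref{eq:mult}) gives $\ell(\tilde z)\le e^\epsilon\ell(z)$. Averaging $P(\tilde z)$ over the cell,
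\[
P^{\cS}(z)\ge P(z)\exp[-(e^\epsilon-1)\ell(z)]\ge P(z)[1-(e^\epsilon-1)\ell(z)].
\]
The sum $\sum_zP(z)\ell(z)$ is the entropy of $P$, which is at most $n\log2$. The total variation distance is thus
\[
\sum_z[P(z)-P^{\cS}(z)]_+\le(e^\epsilon-1)\,n\log2\le\delta.
\]

\textit{Step 3: The number of cells.} We claim that the values of an affine function $f$ on $\{0,1\}^n$ meet at most $Cn^2$ of the intervals $(2^{-j-1},2^{-j}]$. This is a form of a lemma of Goemans (see Radzik, 1998). Suppose $f(z^1),\dots,f(z^k)$ are positive and each is at most half the preceding one. Their $2^k$ subset sums are then distinct. Each sum is determined by the corresponding sum of the vectors $(1,z^l)$, which lies in $\{0,\dots,k\}^{n+1}$. Thus $2^k\le(k+1)^{n+1}$, which implies $k\le Cn^2$. Choosing one value from every second occupied interval proves the claim.

Fix $B$ and $i\in B$, and apply the claim to $u_i$ and $1-u_i$. One of these is always at most $1/2$, and $\Lambda^{-1}$ varies by at most $\log3$ on each dyadic interval within $(0,1/2]$. The $i$th entry of the label therefore takes at most $Cn^2/\epsilon$ values. There are at most $n^d$ bases, which gives the stated bound.
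\end{proof}

\noindent
Since the theorem allows many regressors, it also covers smooth models of fixed dimension that are not logits.

\begin{corollary}[Other Parametric Models]\label{cor}
Suppose $\Lambda^{-1}(q_i)=h(X_i,\vartheta)$, where $\vartheta$ lies in a fixed compact set $K\subset\R^k$. Suppose the functions $h(x,\cdot)$ are holomorphic and uniformly bounded on a common complex neighborhood of $K$. Then one partition is $\delta$-sufficient for all $\vartheta\in K$, and the logarithm of its number of cells is $O([\log(n/\delta)]^{k+1})$. $\square$
\end{corollary}

\begin{proof}
Cover $K$ by finitely many polydiscs with real centers whose doubles lie in the neighborhood. On each, a Taylor polynomial in $\vartheta$ of degree $O(\log(n/\delta))$ approximates $h$ within $\delta/n$. Use all the Taylor coefficients, which are functions of $x$, as regressors. There are $O([\log(n/\delta)]^k)$ of them, and every distribution in the model is within $\delta/4$ of a logit in these regressors. Apply Theorem \ref{t:comp} with $\delta/2$, and note that $P\mapsto P^{\cS}$ does not increase total variation distances.
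\end{proof}

\noindent
With bounded covariates and coefficients, this includes a probit for $q$ or $m$. It also includes the pair of logits for $\eta$ and $p$ in SUW (2022), for which $h=\log[(\eta-p)/(1-\eta)]$, provided $\eta-p$ is bounded away from zero.

\subsection{The Test}

Choose weights $g_i\in[-1,1]$, which may depend on the conditioning variables, and write $\langle a,b\rangle=\sum_ig_ia_ib_i$. The test is directed at positive values of
\[
\Delta=\sum_{i=1}^ng_ic_i.
\]
For a two-sided test, apply it with $g$ and with $-g$, each at level $\alpha/2$. By (\ref{eq:contrast}), weights proportional to $1/[1-\eta(X_i)]$ target the Hausman contrast. We will see that constant weights are optimal against a constant odds ratio.

\begin{procedure}\leavevmode
\begin{enumerate}
\item Set $\delta=\alpha/n$. Apply Theorem \ref{t:comp} to each working model. Let $S_Z$ be the cell of the first partition that contains $\bZ$, and $S_Y$ the cell of the second that contains $\bY$.
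\item Let $\bar\bZ$ and $\bar\bY$ be the averages of the vectors in $S_Z$ and $S_Y$. Compute
\[
T=\langle\bZ-\bar\bZ,\bY-\bar\bY\rangle.
\]
\item Let $\bZ^*$ and $\bY^*$ be uniform draws from $S_Z$ and $S_Y$, and put
\[
T_Z^*=\langle\bZ^*-\bar\bZ,\bY-\bar\bY\rangle,\qquad T_Y^*=\langle\bZ-\bar\bZ,\bY^*-\bar\bY\rangle.
\]
Obtain $p_Z=\PP(T_Z^*\ge T|\bZ,\bY)$ and $p_Y=\PP(T_Y^*\ge T|\bZ,\bY)$.
\item Reject $H_0$ if $\max(p_Z,p_Y)\le\alpha-\delta$. $\square$
\end{enumerate}
\end{procedure}

\noindent
The vectors $\bar\bZ$ and $\bar\bY$ play the role of fitted values. They lie in $[0,1]^n$, and they exist even when the maximum likelihood estimates do not. Let $H$ be the logarithm of the number of cells in the larger partition, so that
\begin{equation}\label{eq:H}
H\le d\log(Cn^5/\alpha).
\end{equation}
The proofs of Theorems \ref{t:size}--\ref{t:oracle} use a correct model only through the $\delta$-sufficiency of its partition. They apply equally to the models in Corollary \ref{cor}.

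\begin{theorem}[Exact Double Robustness]\label{t:size}
If $H_0$ holds and at least one model in (\ref{eq:models}) is correct, Procedure Exact DR rejects with probability at most $\alpha$. $\square$
\end{theorem}

\begin{proof}
By symmetry, suppose the model for $q$ is correct. Since $\bZ$ and $\bY$ are independent, replacing the law $P$ of $\bZ$ by $P^{\cS}$ changes the rejection probability by at most $\delta$. After this replacement, $T$ and $T_Z^*$ are independent and identically distributed given $(S_Z,\bY)$. Hence $\PP(p_Z\le\alpha-\delta)\le\alpha-\delta$.
\end{proof}

\noindent
The bound is conditional on $(X_i,W_i)_{i\le N}$, so it also holds unconditionally.

We add two remarks on computation. First, if the regressors are integers bounded by $L$, one may use the level sets of $\bX'z$ as cells. There are at most $(2nL+1)^d$ of them. Dynamic programming over the units then gives $\bar\bZ$ and exact draws in time polynomial in this number.

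Second, validity does not require exact draws. Given any Markov chain on a cell that preserves the uniform law, the method of Besag and Clifford (1989) produces copies that are exchangeable with a uniform starting point. Generate such copies separately for $\bZ$ and $\bY$, center each vector at the average of itself and its copies, and use rank $p$-values. The proof of Theorem \ref{t:size} goes through by exchangeability, however slowly the chains mix. The power results below concern the procedure as stated.

\section{Power}
\label{sec:power}

Let $v_i=q_i(1-q_i)$ and $w_i=m_i(1-m_i)$. We measure the strongest dependence in any pair by
\[
\kappa=\max_i\frac{|c_i|}{v_iw_i},
\]
where $0/0=0$. This quantity is controlled by odds ratios, so it can be small even when probabilities are extreme. Indeed, let $O_i$ be the odds ratio of $(Z_i,Y_i)$. If $c_i>0$, then
\[
c_i=(O_i-1)[q_i(1-m_i)-c_i][(1-q_i)m_i-c_i]\le(O_i-1)v_iw_i.
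\]
Replacing $Y_i$ with $1-Y_i$ when $c_i<0$, we obtain $\kappa\le\max_ie^{|\log O_i|}-1$.

\subsection{Power When One Model Is Correct}

We need two facts about mutual information, denoted $I(\cdot\,;\cdot)$. The first is a decoupling bound of the kind used by Russo and Zou (2016). The second is a strong data processing inequality in the tradition of Ahlswede and G\'{a}cs (1976). We prove both in the form needed here. The norm $\|\cdot\|$ is Euclidean.

\begin{lemma}\label{l:dec}
Suppose $\E\exp(t'\xi)\le\exp(\|t\|^2/2)$ for all $t\in\R^n$. If $a$ is a random vector with $\|a\|\le r$, then $\E(a'\xi)^2\le4r^2[1+I(a;\xi)]$. $\square$
\end{lemma}

\begin{proof}
Let $G$ be an independent standard normal variable. For fixed $a$,
\[
\E\exp\frac{(a'\xi)^2}{4r^2}=\E\exp\frac{G\,a'\xi}{\sqrt2\,r}\le\E\exp\frac{G^2}4=\sqrt2.
\]
The same bound holds under the product of the laws of $a$ and $\xi$. The Donsker--Varadhan inequality states that $\E_Pf\le\mathrm{KL}(P\|Q)+\log\E_Qe^f$. Apply it with $P$ the joint law and $Q$ the product law.
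\end{proof}

\begin{lemma}\label{l:info}
Whether or not either model is correct,
\[
I(S_Y;\bZ)\le\kappa^2H\qquad\text{and}\qquad\E\|\E(\bY|S_Y)-m\|^2\le H/2.
\]
The same bounds hold with the roles of $\bZ$ and $\bY$ exchanged. $\square$
\end{lemma}

\begin{proof}
Let $F_i=(S_Y,Y_1,\dots,Y_{i-1})$ and $e_i=\E(Y_i|F_i)-m_i$. By the chain rule, independence across units, and Pinsker's inequality,
\[
H\ge I(S_Y;\bY)=\sum_iI(F_i;Y_i)\ge2\sum_i\E e_i^2.
\]
The second bound follows from Jensen's inequality.

For the first, note that each $Z_j$ can be generated from $Y_j$ and independent noise. Hence
\[
I(S_Y;\bZ)=\sum_iI(S_Y,Z_1,\dots,Z_{i-1};Z_i)\le\sum_iI(F_i;Z_i).
\]
Terms with $v_iw_i=0$ vanish. For the others, $\E(Z_i|\bY)=q_i+(c_i/w_i)(Y_i-m_i)$, so $\E(Z_i|F_i)-q_i=(c_i/w_i)e_i$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
I(F_i;Z_i)\le\frac{c_i^2}{w_i^2v_i}\,\E e_i^2\le\kappa^2\,\E e_i^2.
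\]
Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}[Doubly Robust Power]\label{t:power}
Suppose at least one model in (\ref{eq:models}) is correct. For every $n\ge2$, every covariate matrix, and every alternative with $\Delta>0$,
\[
\PP(\text{Procedure Exact DR does not reject})\le\frac{C\,n\,(1+\kappa^2H)}{\alpha\,\Delta^2}.\ \square
\]
\end{theorem}

\begin{proof}
By symmetry, suppose the model for $q$ is correct. The vector $m$ is arbitrary. Put $R=n(1+\kappa^2H)$.

\textit{Step 1: Passing to the true conditional law.} Let $\bZ^\circ=\E(\bZ|S_Z)$, and let $\bZ^\dagger$ be a draw from the true law of $\bZ$ given $S_Z$. By $\delta$-sufficiency, we can generate $(\bZ^*,\bZ^\dagger)$ from $S_Z$ and independent noise so that $\PP(\bZ^*\ne\bZ^\dagger)\le\delta\le1/n$. Since $\bar\bZ-\bZ^\circ=\E(\bZ^*-\bZ^\dagger|S_Z)$,
\begin{equation}\label{eq:couple}
\E\|\bar\bZ-\bZ^\circ\|_1^j\le\E\|\bZ^*-\bZ^\dagger\|_1^j\le n^{j-1},\qquad j=1,2.
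\end{equation}
Hoeffding's lemma gives $\E\exp[t'(\bZ-q)]\le\exp(\|t\|^2/8)$, and likewise for $\bY-m$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E e^{t'(\bZ-\bZ^\circ)}\le\left[\E e^{2t'(\bZ-q)}\;\E e^{-2t'(\bZ-q)}\right]^{1/2}\le e^{\|t\|^2/2}.
\]
The vector $\bZ^\dagger-\bZ^\circ$ has the same law as $\bZ-\bZ^\circ$. Thus each of $\bY-m$, $\bZ-\bZ^\circ$, and $\bZ^\dagger-\bZ^\circ$ can serve as $\xi$ in Lemma \ref{l:dec}.

\textit{Step 2: Two moment bounds.} Let $a\in[-1,1]^n$ be generated from $S_Z$ and independent noise. Then $I(a;\bY)\le I(S_Z;\bY)\le\kappa^2H$ by Lemma \ref{l:info}, and Lemma \ref{l:dec} gives
\begin{equation}\label{eq:F1}
\E\langle a,\bY-m\rangle^2\le4R.
\end{equation}
Let $b\in[-1,1]^n$ be generated from $S_Y$ and further independent noise. Its mutual information with $\bZ-\bZ^\circ$, or with $\bZ^\dagger-\bZ^\circ$, is at most $I(S_Y;\bZ)\le\kappa^2H$. Lemma \ref{l:dec} and (\ref{eq:couple}) give
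\begin{equation}\label{eq:F2}
\E\langle\bZ-\bar\bZ,b\rangle^2+\E\langle\bZ^*-\bar\bZ,b\rangle^2\le CR.
\end{equation}

\textit{Step 3: The three statistics.} We have the identities
\begin{align}
T&=\langle\bZ-q,\bY-m\rangle+\langle q-\bar\bZ,\bY-m\rangle+\langle\bZ-\bar\bZ,m-\bar\bY\rangle,\label{eq:T}\\
T_Z^*&=\langle\bZ^*-\bar\bZ,\bY-m\rangle+\langle\bZ^*-\bar\bZ,m-\bar\bY\rangle,\label{eq:TZ}\\
T_Y^*&=\langle\bZ-\bar\bZ,\bY^*-\bar\bY\rangle.\notag
\end{align}
The first term of (\ref{eq:T}) has mean $\Delta$ and variance at most $n$. Every other term is covered by (\ref{eq:F1}) or (\ref{eq:F2}). Therefore
\[
\E(T-\Delta)^2+\E(T_Z^*)^2+\E(T_Y^*)^2\le CR.
\]
On the event $T\ge\Delta/2$, we have $p_Z\le4\E[(T_Z^*)^2|\bZ,\bY]/\Delta^2$, and similarly for $p_Y$. Also, $\alpha-\delta\ge\alpha/2$. A failure to reject thus requires that $T<\Delta/2$ or that one of the two conditional second moments exceed $\alpha\Delta^2/8$. Markov's inequality completes the proof.
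\end{proof}

\noindent
The proof never requires $\bar\bY$ to be close to $m$, or $\bY^*$ to resemble $\bY$. The wrong model enters only through its number of cells.

To interpret the bound, take $g_i=1$. Suppose $n^{-1}\sum_iv_iw_i\ge\omega>0$ and $0<\theta\le c_i/(v_iw_i)\le L\theta$ for all $i$, so that selection has a common sign and comparable strength across units. By (\ref{eq:H}), the probability of not rejecting is at most
\begin{equation}\label{eq:simple}
\frac{C}{\alpha\omega^2}\left[\frac1{n\theta^2}+L^2\,\frac{d\log(n/\alpha)}n\right].
\end{equation}
Fix $\alpha$, $\omega$, and $L$. If $d=o(n/\log n)$, power tends to one whenever $\sqrt n\,\theta\to\infty$. Any fixed power below one is reached at the rate $n^{-1/2}$ even when $d$ is a small constant times $n/\log n$. This rate cannot be improved even if $q$ and $m$ are known, since the $\chi^2$ divergence from the null is then at most $\exp(n\kappa^2)-1$.

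\subsection{Power When Both Models Are Correct}

An oracle who knew $q$ and $m$ could reject when $T^o/\sigma>z_{1-\alpha}$, where
\[
T^o=\langle\bZ-q,\bY-m\rangle,\qquad\sigma^2=\sum_ig_i^2v_iw_i,\qquad z_{1-\alpha}=\Phi^{-1}(1-\alpha),
\]
and $\Phi$ is the standard normal cdf. We now show that our test asymptotically makes the same decision. The level $\alpha$ is fixed, and everything else may vary with $n$.

\begin{theorem}[Oracle Efficiency]\label{t:oracle}
Suppose both models are correct, $H=o(n)$, $\kappa=O(n^{-1/2})$, and $\liminf\sigma^2/n>0$. The condition on $H$ holds whenever $d=o(n/\log n)$.
\begin{enumerate}
\item[(i)] Procedure Exact DR agrees with the oracle test with probability tending to one. Its rejection probability is $\Phi(\Delta/\sigma-z_{1-\alpha})+o(1)$.
\item[(ii)] Suppose $c_i=\theta g_iv_iw_i$ with $\theta>0$. Then this probability is within $o(1)$ of the power of the most powerful level $\alpha$ test that knows $q$, $m$, and $\theta$. $\square$
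\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof. Note that $\kappa^2H\to0$.

\textit{Step 1: Negligible terms.} By Lemma \ref{l:info} and (\ref{eq:couple}), $\E\|\bar\bZ-q\|^2\le H+2$. Since the outcome model is now correct, also $\E\|\bar\bY-m\|^2\le H+2$. Choose $r=o(\sqrt n)$ with $(H+2)/r^2\to0$. Both vectors then have norm at most $r$ with probability tending to one. Replace each by zero when its norm exceeds $r$, and repeat Step 2 of the preceding proof with this smaller radius and with $j=1$ in (\ref{eq:couple}). This shows that
\[
\langle q-\bar\bZ,\bY-m\rangle,\qquad\langle\bZ-\bar\bZ,m-\bar\bY\rangle,\qquad\langle\bZ^*-\bar\bZ,m-\bar\bY\rangle
\]
are all $O_p(r)$. From (\ref{eq:T}) and (\ref{eq:TZ}),
\begin{equation}\label{eq:lin}
T=T^o+o_p(\sigma),\qquad T_Z^*=\langle\bZ^\dagger-q,\bY-m\rangle+o_p(\sigma).
\end{equation}

\textit{Step 2: The reference distribution.} Repeat the resampling independently, which gives $\bZ^\ddagger$ in place of $\bZ^\dagger$ and $T_Z^{**}$ in place of $T_Z^*$. We have $I(\bZ^\dagger,\bZ^\ddagger;\bY)\le\kappa^2H\to0$. By Pinsker's inequality, we may therefore find the limit law of
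\[
\bigl(\langle\bZ^\dagger-q,\bY-m\rangle,\ \langle\bZ^\ddagger-q,\bY-m\rangle\bigr)
\]
as though $\bY$ were independent of $(\bZ^\dagger,\bZ^\ddagger)$. Given the two draws, this pair is then a sum of independent, bounded, mean-zero vectors.

The first conditional variance is $\sum_ig_i^2w_i(Z_i^\dagger-q_i)^2=\sigma^2+O_p(\sqrt n)$, because $\bZ^\dagger$ has the same law as $\bZ$. The same holds for the second. The conditional covariance is
\[
\sum_ig_i^2w_i(Z_i^\dagger-q_i)(Z_i^\ddagger-q_i).
\]
The draws are independent given $S_Z$, so $I(\bZ^\dagger;\bZ^\ddagger)\le H$. By Lemma \ref{l:dec} with $\xi=\bZ^\ddagger-q$, the covariance is $O_p(\sqrt{n(1+H)})=o_p(\sigma^2)$. The Lindeberg theorem and (\ref{eq:lin}) now show that $(T_Z^*,T_Z^{**})/\sigma$ converges in law to a pair of independent standard normal variables.

We finish this step as in Hoeffding (1952). Let $\hat F$ be the cdf of $T_Z^*/\sigma$ given the data. The joint convergence gives $\E\hat F(t)\to\Phi(t)$ and $\E\hat F(t)^2\to\Phi(t)^2$. Thus $\hat F(t)\to\Phi(t)$ in probability, and by monotonicity the convergence is uniform in $t$. It follows that
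\[
p_Z=1-\Phi(T^o/\sigma)+o_p(1).
\]
By symmetry, the same expansion holds for $p_Y$.

\textit{Step 3: Power.} The statistic $T^o$ is a sum of independent bounded terms. Its mean is $\Delta$ and its variance is
\[
\sum_ig_i^2\left[v_iw_i+c_i(1-2q_i)(1-2m_i)-c_i^2\right]=\sigma^2[1+O(\kappa)].
\]
Hence $(T^o-\Delta)/\sigma$ is asymptotically standard normal. Since $\delta\to0$, part (i) follows.

In part (ii), the conditions on $\kappa$ and $\sigma$ imply $\theta=O(n^{-1/2})$. The likelihood ratio against the null with the same $q$ and $m$ is $\prod_i[1+\theta g_i(Z_i-q_i)(Y_i-m_i)]$. Under that null, its logarithm is $\theta T^o-\theta^2\sigma^2/2+o_p(1)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the greatest possible power is $\Phi(\theta\sigma-z_{1-\alpha})+o(1)$. Finally, $\theta\sigma=\Delta/\sigma$.
\end{proof}

\noindent
Taking $c_i=0$ in part (i) shows that the test is not asymptotically conservative when both models are correct. Part (i) also permits a comparison with SUW (2022). Under $H_0$, with $d$ fixed and all their models correct, the influence functions of their LATT and ATT estimators differ by
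\[
\frac{(1-W)[Z-q(X)][Y-m(X)]}{[1-\eta(X)]\,\PP(W=1)}.
\]
To first order, their test is therefore the oracle test with $g_i\propto1/[1-\eta(X_i)]$. When $\eta$ is known and bounded away from one, our test with these weights has the same local power as theirs.

\section{A Limit on the Number of Covariates}
\label{sec:limit}

In a normal linear model, exact tests keep their local power whenever $d=o(n)$, apart from the loss of the directions spanned by the regressors. One might expect the logarithm in (\ref{eq:simple}) to be removable. The next result shows that some growing factor is necessary, even for a researcher who knows that both models are correct. As before, we condition on the covariates.

\begin{theorem}[Too Many Covariates]\label{t:lower}
For $1\le k\le n$, there is an $n\times\lceil n/k\rceil$ covariate matrix with the following property. Let $0<\theta\le2^{-10k2^k}$. Suppose a test has level $\alpha$ whenever $H_0$ holds and both models in (\ref{eq:models}) are correct with all indexes in $[0,1]$. Then its power is at most $\alpha$ at some alternative under which both models are correct, all indexes are in $[0,1]$, and $c_i=\theta v_iw_i$ for every $i$. $\square$
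\end{theorem}

\begin{proof}
Split the units into blocks of size $k$, with possibly one smaller block. Each block has its own regressor, which is zero outside the block. It suffices to describe a full block, because the condition on $\theta$ is weaker for smaller $k$.

Let $M=2^k$, and give the $j$th unit in the block the regressor value $2^{j-1}/M$. Identify $z\in\{0,1\}^k$ with $s=\sum_j2^{j-1}z_j\in\{0,\dots,M-1\}$. For $a=0,\dots,M-1$, the logit distribution with coefficient $a/M$ is
\[
P_a(s)=t_a^s/K_a,\qquad t_a=\exp(a/M^2),\qquad K_a=\sum_{s=0}^{M-1}t_a^s\le3M.
\]
The numbers $t_a$ lie in $[1,2]$ and are at least $M^{-2}$ apart. The entries of the inverse of the Vandermonde matrix $(t_a^s)$ are the coefficients of the polynomials $\prod_{b\ne a}(t-t_b)/(t_a-t_b)$. They are thus bounded by $(3M^2)^{M-1}$. Consequently, every function $f$ on $\{0,1\}^k\times\{0,1\}^k$ can be written as
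\begin{equation}\label{eq:basis}
f=\sum_{a,b}\nu_{ab}\,P_a\otimes P_b,\qquad|\nu_{ab}|\le(3M^2)^{2M}\|f\|_1\le M^{8M}\|f\|_1.
\end{equation}

Let $Q_{ab}$ be the law of $k$ independent pairs with marginal laws $P_a$ and $P_b$ and covariances $\theta v_jw_j$. Each pair is at $\ell_1$ distance $4\theta v_jw_j\le\theta$ from independence, so $\|Q_{ab}-P_a\otimes P_b\|_1\le k\theta$. Apply (\ref{eq:basis}) to the average of these differences:
\[
M^{-2}\sum_{a,b}Q_{ab}=\sum_{a,b}(M^{-2}+\nu_{ab})\,P_a\otimes P_b,\qquad|\nu_{ab}|\le k\theta M^{8M}\le M^{-2}.
\]
The weights on the right are nonnegative, and they sum to one because the left side has mass one. A mixture of alternatives is therefore exactly equal to a mixture of null distributions. Taking products over blocks preserves this equality. The average power over the alternatives in the mixture is thus at most $\alpha$, and so is the power at one of them.
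\end{proof}

\noindent
Take $k=\lfloor\frac12\log_2\log n\rfloor$. Then $d$ is of order $n/\log\log n$, and the undetectable dependence $\theta=2^{-10k2^k}$ is $n^{-o(1)}$. By contrast, (\ref{eq:simple}) shows that alternatives of the same form are detectable at the rate $n^{-1/2}$ in every design once $d$ is a small constant times $n/\log n$.

\section{Conclusion}
\label{sec:end}

Double robustness need not be a large-sample property. The logistic models that SUW (2022) use to obtain consistency also support a test of unconfoundedness that has the correct level in every sample if either model holds. With $o(n/\log n)$ arbitrary covariates, the test keeps the parametric detection rate when one model fails, and it loses no local power when both hold.

Theorems \ref{t:comp}--\ref{t:lower} concern only independent binary pairs, so they apply to conditional independence testing more broadly. For example, applying the procedure to $(Z_i,Y_i)$ in the full sample, with models for $\eta(X)$ and $\E(Y|X)$, tests whether the average effect on compliers is zero at every covariate value. The validity of that test requires neither one-sided noncompliance nor a strong instrument.

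Three questions remain open. We have located the largest number of covariates that permits root-$n$ power in all designs only between the orders $n/\log n$ and $n/\log\log n$. We have not shown that the power guarantees can be attained in polynomial time for general covariate matrices. Finally, for a bounded outcome that is not binary, our efficiency result refers to the randomized binary outcome, and a test that uses the original outcome may be more powerful.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ahlswede, R., and P. G\'{a}cs (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \textit{Annals of Probability} 4.

Bahadur, R. R., and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Annals of Mathematical Statistics} 27.

Barber, R. F., and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \textit{Annals of Statistics} 50.

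Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \textit{Technometrics} 24.

Besag, J., and P. Clifford (1989). Generalized Monte Carlo significance tests. \textit{Biometrika} 76.

Cand\`{e}s, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: `Model-X' knockoffs for high dimensional controlled variable selection. \textit{Journal of the Royal Statistical Society B} 80.

Cox, D. R. (1958). The regression analysis of binary sequences. \textit{Journal of the Royal Statistical Society B} 20.

de Luna, X., and P. Johansson (2014). Testing for the unconfoundedness assumption using an instrumental assumption. \textit{Journal of Causal Inference} 2.

Donald, S. G., Y.-C. Hsu, and R. P. Lieli (2014). Testing the unconfoundedness assumption via inverse probability weighted estimators of (L)ATT. \textit{Journal of Business \& Economic Statistics} 32.

Dukes, O., V. Avagyan, and S. Vansteelandt (2020). Doubly robust tests of exposure effects under high-dimensional confounding. \textit{Biometrics} 76.

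Guo, Z., J. Cheng, S. A. Lorch, and D. S. Small (2014). Using an instrumental variable to test for unmeasured confounding. \textit{Statistics in Medicine} 33.

Hausman, J. A. (1978). Specification tests in econometrics. \textit{Econometrica} 46.

Hayashi, M., and V. Y. F. Tan (2018). Minimum rates of approximate sufficient statistics. \textit{IEEE Transactions on Information Theory} 64.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics} 23.

Li, S., and M. Liu (2023). Maxway CRT: Improving the robustness of the model-X inference. \textit{Journal of the Royal Statistical Society B} 85.

Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Niu, Z., A. Chakraborty, O. Dukes, and E. Katsevich (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. \textit{Annals of Statistics} 52.

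Radzik, T. (1998). Fractional combinatorial optimization. In \textit{Handbook of Combinatorial Optimization}. Kluwer.

Robins, J. M., and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \textit{Statistics in Medicine} 16.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. \textit{Journal of the American Statistical Association} 79.

Rosenbaum, P. R. (1987). Model-based direct adjustment. \textit{Journal of the American Statistical Association} 82.

Russo, D., and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. \textit{Proceedings of AISTATS}.

Shah, R. D., and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \textit{Annals of Statistics} 48.

S\l oczy\'{n}ski, T., S. D. Uysal, and J. M. Wooldridge (2022). Doubly robust estimation of local average treatment effects using inverse probability weighted regression adjustment. arXiv:2208.01300.

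Sur, P., and E. J. Cand\`{e}s (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \textit{Proceedings of the National Academy of Sciences} 116.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup

\end{document}
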